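\documentclass[amsmath,amsfonts,aps,onecolumn,twoside]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Quantum entropy power inequalities from photon loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To bound the information that light can carry through a noisy channel, one needs to know how much
entropy is produced when signal and noise are mixed. The quantum entropy power inequalities of
K\"onig and Smith bound this entropy from below, for two independent $n$-mode signals meeting at a
beam splitter. Their standard proofs add Gaussian noise, and rely on quantum data processing, on
the regularity of entropy in infinite dimensions, and on its asymptotics at late times. Here we give
a short proof that needs none of these. We remove photons instead of adding noise. Finite matrices
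then stay finite, and every state ends in the vacuum. The rest is Taylor's formula and the positivity
of a squared norm. After a final approximation step we obtain the linear and exponential
inequalities for every transmissivity in $[0,1]$, with no smoothness or energy assumption.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

The capacity of a channel is limited by the entropy that the channel is certain to produce. For
classical additive noise, Shannon estimated this entropy with his entropy power inequality (EPI)
\cite{Shannon}. K\"onig and Smith \cite{KS,KS2} found the counterpart for light, where a beam splitter
takes the place of addition, and used it to limit what entangled codewords can gain over a thermal noise
channel. Their main result is a linear entropy inequality for every transmissivity $\lambda$. They
also obtained a stronger exponential inequality for $\lambda=1/2$.

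Their argument follows the states along a quantum diffusion, and assumes enough smoothness to
differentiate the entropy. De Palma, Mari and Giovannetti \cite{DMG} extended the exponential
inequality to all $\lambda$. De Palma and Trevisan \cite{DT} made the method rigorous for
finite-energy states, and Beigi and Mehrabi \cite{BM} developed a Hilbert space version of it. All of
these proofs use the same diffusion, which spreads every state over infinitely many photon numbers and
drives its entropy to infinity.

Our aim is a simpler proof, and the idea is to replace diffusion by photon loss. We prove both
inequalities for all $\lambda\in[0,1]$ and all independent inputs. For inputs with finitely many
photons the proof is an elementary matrix calculation
(Secs.~\ref{Sec:Fisher}--\ref{Sec:Proof}). Textbook properties of entropy then remove the cutoff.

\section{Entropy Power Inequality}

For independent real random variables with differential entropies $H(X)$ and $H(Y)$, the classical EPI reads
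$e^{2H(X+Y)}\geq e^{2H(X)}+e^{2H(Y)}$. Stam \cite{Stam} and Blachman \cite{Blachman} proved it by
integrating an inequality for Fisher information along the heat flow.

In the quantum problem, $X$ and $Y$ are $n$-mode systems with annihilation operators $a_1,\dots,a_n$
and $b_1,\dots,b_n$. A beam splitter of transmissivity $\lambda$ factors their joint Hilbert space
into two new systems $Z$ and $W$, with annihilation operators
\begin{align}\label{Eq:BS}
c_j=\sqrt{\lambda}\,a_j+\sqrt{1-\lambda}\,b_j,\qquad d_j=\sqrt{1-\lambda}\,a_j-\sqrt{\lambda}\,b_j .
\end{align}
The total photon number is the same in both descriptions. We write $X\boxplus_\lambda Y$ for the system
$Z$ in the state $\rho_Z=\Tr_W(\rho_X\otimes\rho_Y)$. The entropy
$S(X)=-\Tr\rho_X\ln\rho_X$ is measured in nats and takes values in $[0,\infty]$, with the convention
$0\cdot\infty=0$.

\begin{theorem}
For every $n\geq1$, every $\lambda\in[0,1]$ and every product state $\rho_X\otimes\rho_Y$ of two
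$n$-mode systems,
\begin{align}
S(X\boxplus_\lambda Y)&\geq\lambda S(X)+(1-\lambda)S(Y),\label{Eq:Linear}\\
e^{S(X\boxplus_\lambda Y)/n}&\geq\lambda e^{S(X)/n}+(1-\lambda)e^{S(Y)/n}.\label{Eq:Power}
\end{align}
\end{theorem}

The modes within each input may be entangled. Eq.~(\ref{Eq:Linear}) is the main result of \cite{KS}.
Eq.~(\ref{Eq:Power}) is obtained there for $\lambda=1/2$ and conjectured in general. For finite-energy
inputs it is known from \cite{DMG,DT}.

\section{Applications to classical capacity}

We first recall how the capacity bounds of \cite{KS} follow. The thermal noise channel
$\cE_{\lambda,N_E}$ mixes each signal mode with a thermal mode of mean photon number $N_E$ and entropy
$g(N_E)$, where $g(x)=(x+1)\ln(x+1)-x\ln x$. Take $Y$ to be $n$ such modes. Since $S(X)\geq0$,
Eq.~(\ref{Eq:Power}) shows that every codeword has output entropy at least
$n\ln[\lambda+(1-\lambda)e^{g(N_E)}]$. With $N$ signal photons per mode on average, the average
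output has entropy at most $ng(\lambda N+(1-\lambda)N_E)$. The Holevo bound \cite{Holevo} therefore
gives, in nats,
\begin{align}
C(\cE_{\lambda,N_E},N)\leq g\big(\lambda N+(1-\lambda)N_E\big)-\ln\big[\lambda+(1-\lambda)e^{g(N_E)}\big].
\end{align}
The logarithm is at least $(1-\lambda)g(N_E)$, so this includes both bounds that \cite{KS} derives from
its EPIs. The exact capacity of this channel has since been found by other means \cite{GGCH}.

\section{A Quantum Fisher Information for Loss}\label{Sec:Fisher}

Call an operator \emph{finite} if it has finitely many nonzero entries in the number basis. A finite
state is thus one with at most $M$ photons for some $M$, and finite inputs to a beam splitter give a
finite output. Until the end of Sec.~\ref{Sec:Proof} all states are finite. Every operator used, and its
adjoint, preserves the linear span of the number states, and every trace contains a finite factor.
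Traces are therefore finite sums and are cyclic.

Write $\rho=\sum_k r_k|k\rangle\langle k|$. Here the basis consists of eigenvectors spanning the space
of at most $M$ photons, followed by all remaining number states. For $0<s<1$, consider the positive
semidefinite Hermitian form
\begin{align}
\langle K,L\rangle_\rho=\Tr\rho\big(sK^\dagger L+(1-s)LK^\dagger\big),\qquad
\|L\|_\rho^2=\langle L,L\rangle_\rho .
\end{align}
As in \cite{BM}, the \emph{score} of $\rho$ in mode $j$ is the finite operator $L=L_{j,s}$ with entries
\begin{align}\label{Eq:Entries}
\langle k|L|l\rangle=\frac{r_l-r_k}{sr_l+(1-s)r_k}\,\langle k|a_j|l\rangle ,
\end{align}
taken to be zero when $r_k=r_l=0$. It is chosen so that $sL\rho+(1-s)\rho L=[a_j,\rho]$. Multiplying
this equation by $K^\dagger$ and taking the trace gives the integration by parts formula
\begin{align}\label{Eq:Parts}
\langle K,L\rangle_\rho=\Tr\rho\,[K^\dagger,a_j].
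\end{align}
The Fisher information suited to loss is
\begin{align}\label{Eq:J}
J(\rho)=\int_0^1(1-s)\sum_{j=1}^n\|L_{j,s}\|_\rho^2\;ds\ \in[0,\infty],
\end{align}
where the norm is taken with the same $s$ as the score. It satisfies a Stam inequality: for
$0<\mu<1$ and $p,q>0$ with $p+q=1$,
\begin{align}\label{Eq:Stam}
J(X\boxplus_\mu Y)\leq\frac{p^2}{\mu}J(X)+\frac{q^2}{1-\mu}J(Y).
\end{align}

\begin{proof}[Proof of Eq.~(\ref{Eq:Stam})]
Fix $j$ and $s$. Let $L_X,L_Y,L_Z$ be the scores of $X$, $Y$ and $Z=X\boxplus_\mu Y$, viewed as
operators on the joint system in the state $\omega=\rho_X\otimes\rho_Y$. This does not change their
squared norms, which are expectation values. Tensoring the equation for each input score with the other
input shows that Eq.~(\ref{Eq:Parts}) extends to operators $K$ on the joint system:
\begin{align*}
\langle K,L_X\rangle_\omega=\Tr\omega\,[K^\dagger,a_j],\qquad
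\langle K,L_Y\rangle_\omega=\Tr\omega\,[K^\dagger,b_j].
\end{align*}
Now $L_Y^\dagger$ commutes with $a_j$, and $L_Z^\dagger$ commutes with $d_j$. Substituting
$a_j=\sqrt\mu\,c_j+\sqrt{1-\mu}\,d_j$ and $b_j=\sqrt{1-\mu}\,c_j-\sqrt\mu\,d_j$, and using
Eq.~(\ref{Eq:Parts}) for $\rho_Z$, we get
\begin{align*}
\langle L_Y,L_X\rangle=0,\qquad
\langle L_Z,L_X\rangle=\sqrt\mu\,\|L_Z\|^2,\qquad
\langle L_Z,L_Y\rangle=\sqrt{1-\mu}\,\|L_Z\|^2 .
\end{align*}
Hence
\begin{align*}
0\leq\Big\|\frac{p}{\sqrt\mu}L_X+\frac{q}{\sqrt{1-\mu}}L_Y-L_Z\Big\|^2
=\frac{p^2}{\mu}\|L_X\|^2+\frac{q^2}{1-\mu}\|L_Y\|^2-\|L_Z\|^2 .
\end{align*}
Sum over $j$ and integrate against $(1-s)\,ds$.
\end{proof}

\section{Photon Loss}\label{Sec:Loss}

For $u\geq1$, let $\rho^{(u)}$ be the state $\rho$ attenuated by a factor $u$, that is, mixed with the
vacuum at transmissivity $1/u$. We write $X^{(u)}$ for the attenuated system. Loss is easily described
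by the normally ordered characteristic function
$\chi_\rho(z)=\Tr(e^{-\bar z\cdot a}\rho\,e^{z\cdot a^\dagger})$, $z\in\mathbb{C}^n$. For finite
$\rho$ this is a polynomial in $z$ and $\bar z$ that determines $\rho$, and for the vacuum it equals
$1$. By Eq.~(\ref{Eq:BS}),
\begin{align}\label{Eq:Chi}
\chi_{X\boxplus_\lambda Y}(z)=\chi_X(\sqrt\lambda\,z)\,\chi_Y(\sqrt{1-\lambda}\,z),\qquad
\chi_{\rho^{(u)}}(z)=\chi_\rho(z/\sqrt u).
\end{align}
We need three properties of loss.

First, loss at the output of a beam splitter can be moved to the inputs. It can even be shared
unequally, if the transmissivity is adjusted. For $u,v\geq1$,
\begin{align}\label{Eq:Commute}
(X\boxplus_\lambda Y)^{(w)}=X^{(u)}\boxplus_\mu Y^{(v)},\qquad\text{where}\quad
w=\lambda u+(1-\lambda)v,\quad\mu=\frac{\lambda u}{w}.
\end{align}
Indeed, both sides have characteristic function
$\chi_X(\sqrt{\lambda/w}\,z)\,\chi_Y(\sqrt{(1-\lambda)/w}\,z)$.

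Second, loss creates no photons, so $\rho^{(u)}$ is a matrix of fixed finite size. By
Eq.~(\ref{Eq:Chi}) its entries are polynomials in $u^{-1/2}$, and it tends to the vacuum as
$u\to\infty$. Thus $S(\rho^{(u)})$ is continuous on $[1,\infty)$ and tends to zero.

Third, loss has a de Bruijn identity. Put $h_\rho(u)=S(\rho^{(u)})+n\ln u$. For all but finitely many
$u>1$,
\begin{align}\label{Eq:DeBruijn}
h_\rho'(u)=\frac{J(\rho^{(u)})}{u}<\infty .
\end{align}

\begin{proof}[Proof of Eq.~(\ref{Eq:DeBruijn})]
Diagonalize $\rho^{(u)}=\sum_kr_k|k\rangle\langle k|$ as before, and let
$\Gamma_{kl}=\sum_j|\langle k|a_j|l\rangle|^2$ be the rate of jumps from $l$ to $k$. The master
equation of loss gives the usual formula for the entropy rate,
\begin{align}\label{Eq:Rate}
u\frac{d}{du}S(\rho^{(u)})=\sum_{k,l}\Gamma_{kl}\,r_l\ln\frac{r_l}{r_k},
\end{align}
where terms with $\Gamma_{kl}r_l=0$ are omitted. In Methods we check that this holds, with a finite
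right-hand side, for all but finitely many $u$. The commutation relations give
\begin{align}\label{Eq:CCR}
n=\sum_j\Tr\rho^{(u)}(a_ja_j^\dagger-a_j^\dagger a_j)=\sum_{k,l}\Gamma_{kl}\,(r_k-r_l).
\end{align}
On the other hand, Eq.~(\ref{Eq:Entries}) and Taylor's formula with integral remainder for $x\ln x$ give
\begin{align*}
J(\rho^{(u)})=\sum_{k,l}\Gamma_{kl}\int_0^1\frac{(1-s)(r_l-r_k)^2}{sr_l+(1-s)r_k}\,ds
=\sum_{k,l}\Gamma_{kl}\Big(r_l\ln\frac{r_l}{r_k}+r_k-r_l\Big).
\end{align*}
This is the sum of Eq.~(\ref{Eq:Rate}) and Eq.~(\ref{Eq:CCR}), which is $uh_\rho'(u)$.
\end{proof}

\section{Proof of quantum entropy power inequality}\label{Sec:Proof}

The cases $\lambda=0,1$ are trivial. Let $0<\lambda<1$, let the inputs be finite, and put
$Z=X\boxplus_\lambda Y$. Fix $p,q>0$ with $p+q=1$. For $t\geq0$, attenuate $X$, $Y$ and $Z$ by the factors
\begin{align*}
u=1+\frac{pt}{\lambda},\qquad v=1+\frac{qt}{1-\lambda},\qquad w=\lambda u+(1-\lambda)v=1+t,
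\end{align*}
and consider the continuous function
\begin{align*}
\delta(t)=h_Z(w)-p\,h_X(u)-q\,h_Y(v).
\end{align*}
Set $\mu=\lambda u/w$, so that $1-\mu=(1-\lambda)v/w$. For all but finitely many $t$,
Eq.~(\ref{Eq:DeBruijn}) gives
\begin{align*}
\delta'(t)=\frac1w\Big[J(Z^{(w)})-\frac{p^2}{\mu}J(X^{(u)})-\frac{q^2}{1-\mu}J(Y^{(v)})\Big].
\end{align*}
By Eq.~(\ref{Eq:Commute}) and Eq.~(\ref{Eq:Stam}) this is nonpositive, so $\delta$ is nonincreasing. As
$t\to\infty$ the three entropies tend to zero, while $w/u\to\lambda/p$ and $w/v\to(1-\lambda)/q$. The
inequality $\delta(0)\geq\lim_{t\to\infty}\delta(t)$ therefore reads
\begin{align}\label{Eq:Weighted}
S(Z)\geq p\Big[S(X)+n\ln\frac{\lambda}{p}\Big]+q\Big[S(Y)+n\ln\frac{1-\lambda}{q}\Big].
\end{align}
Taking $p=\lambda$ gives Eq.~(\ref{Eq:Linear}). Next let $R$ be the right-hand side of
Eq.~(\ref{Eq:Power}), and take $p=\lambda e^{S(X)/n}/R$. Both brackets then equal $n\ln R$, which
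gives Eq.~(\ref{Eq:Power}).

This proves the theorem for finite inputs. The passage to arbitrary inputs is given in Methods.

\section{Discussion/outlook}

The diffusion proof, in its rigorous form \cite{DT}, has three substantial ingredients. The Stam
inequality is derived from quantum data processing. The Fisher information is constructed from an
integral version, whose continuity and concavity in time must be established. Finally, the entropy at
late times must be shown to be $n\ln t+n+o(1)$, whatever the initial state. In the proof above, the
first becomes the expansion of a square, the second becomes the derivative of a finite matrix, and the
third becomes the fact that the vacuum has no entropy. A photon number cutoff cannot play this role
for diffusion, which destroys the cutoff at once. For the main result of \cite{KS},
Eq.~(\ref{Eq:Linear}), one has $u=v=w$ and $\mu=\lambda$. The proof then just says that the difference
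between the two sides decreases to zero as the light is dimmed.

Several of the ingredients are borrowed. Integrating a Fisher information inequality along a flow is
the scheme of Stam and Blachman \cite{Stam,Blachman}, brought to quantum systems in \cite{KS,KS2}. The
proof of Eq.~(\ref{Eq:Stam}) is Blachman's projection argument. Its quantum form is due to Beigi and
Mehrabi \cite{BM}, whose work is the closest to ours and draws on the integral representation of
monotone metrics (see \cite{LR}). They use the same scores with the weight $ds$, which produces the
Fisher information of the diffusion, and they then invoke its de Bruijn identity and late-time
asymptotics. The route to Eq.~(\ref{Eq:Power}) through Eq.~(\ref{Eq:Weighted}) follows \cite{DT}.
Entropy rates under loss were studied in \cite{DTG,HKV,LHHG}, and \cite{DTG} exploits the preservation
of finite support in a one-mode problem. Yu and Johnson \cite{YJ} proved a relative of
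Eq.~(\ref{Eq:Linear}) for thinning, the classical analogue of loss, on ultra-log-concave distributions.
What we add is the observation that the weight $(1-s)\,ds$ produces the entropy rate of loss plus the
constant $n$, and that Eq.~(\ref{Eq:Commute}) then lets loss carry the whole proof.

Stronger results are available at greater cost. A recent preprint of OpenAI \cite{OpenAI} proves the
entropy photon-number inequality conjectured in \cite{GES} for finite-energy inputs, and this implies
Eq.~(\ref{Eq:Power}) for such inputs. That proof uses regularized minimizers and a new interpolation
theorem for quadratic forms. We do not recover that inequality, nor the amplifier and conditional
EPIs of \cite{DMG,DT}. It would be interesting to know whether loss can shorten any of those proofs.

\section{Methods}

{\bf Details of proof of Eq.~(\ref{Eq:Rate})}

Loss obeys the master equation
\begin{align*}
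u\frac{d}{du}\rho^{(u)}=\cL(\rho^{(u)}),\qquad
\cL(\rho)=\sum_j\Big(a_j\rho a_j^\dagger-\tfrac12a_j^\dagger a_j\rho-\tfrac12\rho a_j^\dagger a_j\Big).
\end{align*}
To verify it, let $T$ be a normally ordered monomial of degree $m$. By Eq.~(\ref{Eq:Chi}),
$\Tr\rho^{(u)}T=u^{-m/2}\Tr\rho T$. Also, for any finite $\sigma$,
\begin{align*}
\Tr\cL(\sigma)T=\tfrac12\sum_j\Tr\sigma\big(a_j^\dagger[T,a_j]+[a_j^\dagger,T]a_j\big)=-\tfrac m2\Tr\sigma T .
\end{align*}
The two sides of the master equation thus have the same characteristic function.

The minors of $\rho^{(u)}$ are polynomials in $u^{-1/2}$, so its rank is maximal for all but finitely
many $u>1$. Fix such a $u$, with eigenbasis $|k\rangle$, and put
\begin{align*}
\dot r_k=\langle k|\cL(\rho^{(u)})|k\rangle=\sum_l(\Gamma_{kl}r_l-\Gamma_{lk}r_k),\qquad
\text{so that}\quad\sum_k\dot r_k=0 .
\end{align*}
If $r_k=0$, the nonnegative function $u'\mapsto\langle k|\rho^{(u')}|k\rangle$ has a minimum at $u$.
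Then $\dot r_k=0$, and so $\Gamma_{kl}r_l=0$ for every $l$. Hence Eq.~(\ref{Eq:Rate}) has no infinite
term.

Near $u$ the rank is constant, so the nonzero eigenvalues stay above some $\epsilon>0$. There the
entropy equals $\Tr f(\rho^{(u)})$, for a smooth $f$ that vanishes near $0$ and equals $-x\ln x$ for
$x\geq\epsilon$. The matrix rule $d\Tr f(\rho)=\Tr f'(\rho)\,d\rho$ now gives
\begin{align*}
u\frac{d}{du}S(\rho^{(u)})=-\sum_{k:\,r_k>0}\dot r_k\,(1+\ln r_k)
=\sum_{k,l:\ \Gamma_{kl}r_l>0}\Gamma_{kl}\,r_l\,(\ln r_l-\ln r_k),
\end{align*}
which is Eq.~(\ref{Eq:Rate}).

\bigskip
{\bf Removing the photon number cutoff}

Let $\hat N$ be the photon number operator of an $n$-mode system. We use the following standard facts
\cite{Wehrl,Holevo}. The entropy is nonnegative, concave, and lower semicontinuous in trace norm. For
each $E<\infty$ it is finite and continuous on the set of states with $\Tr\rho\hat N\leq E$.

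Suppose first that both inputs have finite mean photon number. Project each onto the space of at most
$M$ photons and normalize. As $M\to\infty$ these finite states converge to the inputs in trace norm, so
their outputs converge to $\rho_Z$. The truncation does not increase the mean photon number, and the
beam splitter conserves the total. All three entropies therefore converge, and Eq.~(\ref{Eq:Linear}) and
Eq.~(\ref{Eq:Power}) pass to the limit.

Now let the inputs be arbitrary, and let $F=\theta^{\hat N}$ with $0<\theta<1$. The normalized states
$\rho_{X'}\propto F\rho_XF$ and $\rho_{Y'}\propto F\rho_YF$ have finite mean photon number, so the
theorem holds for $X'$, $Y'$ and $Z'=X'\boxplus_\lambda Y'$. As $\theta\to1$ they converge to $\rho_X$
and $\rho_Y$ in trace norm, and $\kappa=\Tr(F\rho_XF)\Tr(F\rho_YF)$ tends to $1$. Conservation of photon
number gives $F_XF_Y=F_ZF_W$. Since $F_W^2\leq1$, it follows that
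\begin{align*}
\kappa\rho_{Z'}=F\tau F,\qquad\text{where}\quad
\tau=\Tr_W\big[F_W(\rho_X\otimes\rho_Y)F_W\big]\leq\rho_Z .
\end{align*}
The state $\sigma=\tau^{1/2}F^2\tau^{1/2}/\kappa$ has the same nonzero eigenvalues as $\rho_{Z'}$, and
$\kappa\sigma\leq\tau\leq\rho_Z$. So $\rho_Z$ is a mixture containing $\sigma$ with weight $\kappa$,
and concavity gives $S(Z)\geq\kappa S(Z')$. Together with lower semicontinuity for the inputs, this yields
\begin{align*}
S(Z)\geq\limsup_{\theta\to1}S(Z'),\qquad
\liminf_{\theta\to1}S(X')\geq S(X),\qquad
\liminf_{\theta\to1}S(Y')\geq S(Y).
\end{align*}
Both inequalities again pass to the limit, and the theorem is proved. \qed

\end{document}
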